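# Local Constrained Bayesian Optimization with $O(\log 1/p)$ Evaluations in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained Bayesian optimization when the objective and $m$ constraints are independent draws from one known isotropic Gaussian process, such as RBF or Matérn with $\nu>1$, on a $d$-dimensional domain containing a ball of fixed radius. Consider any requirement on the objective and constraint values that a fixed design meets with prior probability $p$. We give a local penalty method that meets it with $O(1+\log(1/p))$ evaluations at fixed tolerance, confidence and noise level, provided $d$ is at least a constant multiple of this number. No constraint qualification is needed, and $d$ and $m$ do not otherwise enter. For the noiseless RBF kernel on a large enough ball, the leading constant can be brought arbitrarily close to $2$, which is optimal. Up to a logarithmic factor and a constant change of tolerance, both the budget and the condition on $d$ are necessary for *every* requirement. Finally, at a fixed positive noise level and for $d\gtrsim n\log n$, the method reproduces in total variation the objective and constraint values obtained by *any* policy with $n$ evaluations. It does so with $O(n\log n)$ evaluations and $O(\log n)$ gradient steps.

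## 1. Introduction

Constrained Bayesian optimization (CBO) searches for a good feasible design when the objective and the constraints are expensive black boxes. Guarantees for global CBO deteriorate exponentially with the dimension. Jing et al. (2026) therefore proposed Local Constrained Bayesian Optimization (LCBO), which takes gradient steps on a quadratic penalty. Under a regularity condition on the constraints, they bound its squared Karush–Kuhn–Tucker (KKT) residuals by $\tilde O(\mathrm{poly}(d,m)\,n^{-1/6})$.

A KKT rate does not tell a designer how many evaluations it takes to obtain a feasible point of prescribed quality. Nor does it say whether a global or Bayes-optimal policy would get there sooner. Even without constraints, local search is known to be surprisingly effective: Wu et al. (2023) observed values at $d=50$ that grid search would need about $10^{36}$ points to match.

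We answer both questions, up to logarithmic factors, for Gaussian process (GP) priors in sufficiently high dimension. Describe the goal by a set $S$ of acceptable output vectors $(f,c_1,\dots,c_m)$. Let $p$ be its prior probability and put $H=\log(1/p)$. The set is arbitrary. It may combine an objective target with inequalities, approximate equalities, conic constraints or disjunctions, and $m$ may far exceed $d$. All results assume independent outputs with a common known isotropic kernel and a domain containing a fixed ball. Our contributions, stated here at fixed tolerance, confidence and noise level, are as follows.

- **Sample complexity.** If $d\gtrsim 1+H$, a single-loop local penalty method meets $S$ with $O(1+H)$ evaluations (Theorem 5.3). For the noiseless RBF kernel on a large ball, $(2+\zeta)H+O(1)$ evaluations suffice for any $\zeta>0$. Unconstrained minimization already needs $(2-o(1))H$ (Theorem 5.4).
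- **A converse for every specification.** Up to logarithmic factors and a change of tolerance, every policy needs $H$ evaluations, and a solution is unlikely to exist unless $d\gtrsim H$ (Theorem 5.5).
- **Universality of local search.** With positive noise and $d\gtrsim n\log n$, the method simulates any $n$-evaluation policy with a logarithmic overhead (Theorem 5.6).
- **Standard constraints.** For inequalities whose thresholds are bounded above, the complexity is $\Theta(H)$ when $d\gtrsim H$ (Corollary 5.7). For equalities, we obtain the optimal feasibility rate $\|c\|^2=O(\sigma^2m/n)$ when $\min(n,d)\gtrsim m\log n$ (Corollary 5.8).

Formally, let $M=m+1$ and $F=(f,c_1,\dots,c_m):\mathbb R^d\to\mathbb R^M$. One *evaluation* at $x\in\mathcal X$ returns $F(x)$ plus independent $\mathcal N(0,\sigma^2I_M)$ noise, where $\sigma\ge0$ is known. A *policy* with budget $n\ge1$ makes at most $n$ adaptive, possibly randomized evaluations and returns some $\hat x\in\mathcal X$. Given a Borel set $S\subset\mathbb R^M$ and $\epsilon>0$, the goal is

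$$\operatorname{dist}(F(\hat x),S)\le\epsilon. \tag{1}$$

**Remark 1.1.** As in LCBO, infeasible queries are allowed. Their values are essential. A policy that is told only whether $F(x)\in S$ follows a path independent of $F$ until its first success, so it lands in $S$ with probability at most $(n+1)p$.

## 2. Related Work

**Constrained and local Bayesian optimization.** Constraints are commonly handled through the probability of feasibility (Gardner et al., 2014), penalties (Lu & Paulson, 2022) or trust regions (Eriksson & Poloczek, 2021). Goals defined through a vector of outputs also appear in composite optimization (Astudillo & Frazier, 2019). Gradient-based local methods originate with Müller et al. (2021). Their guarantees under GP priors concern stationarity (Wu et al., 2023; Fan et al., 2024; Jing et al., 2026). Ours concern the values attained.

**Optimization of Gaussian fields.** Subag (2021) introduced paths with orthogonal increments for spherical spin glasses, and our iterates follow such a path. Montanari & Subag (2023, 2026) determine the asymptotic threshold of Lipschitz algorithms for Gaussian equations on the sphere when $m/d$ converges. Benning & Döring (2024) describe the high-dimensional limit of gradient span methods on isotropic fields. Our bounds are nonasymptotic, count noisy function evaluations, and cover all output sets and all policies.

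**Entropy and steering.** We use the drift of Föllmer (1985), whose energy represents relative entropy (Lehec, 2013). The closest precedents concern *linear* Gaussian models. Montanari & Zhou (2022) bound the empirical distributions of projections of a Gaussian point cloud. Their outer bound combines relative entropy with Wasserstein distance, and their inner bound involves a $\chi^2$ divergence. Theorem 5.5 is an analogue of that outer bound. Montanari & Zhou (2024) reach such distributions by stochastic control. Fiedler et al. (2026) identify online vector balancing, in a mean-field limit, with steering a Brownian motion under an $L^2$ constraint, and their proof uses the Föllmer drift. Diffusions have also been steered by selecting among Gaussian vectors (Ohayon et al., 2025). Approaching a rare event in stages is the idea behind subset simulation (Au & Beck, 2001).

What we add is an exact, finite-dimensional way to implement a drift in the outputs of a nonlinear GP from noisy evaluations, at a cost proportional to its energy. The proof uses Gaussian conditioning in the spirit of Bolthausen (2014). The converse uses an increment bound of Schechtman (2006).

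## 3. Preliminaries

### 3.1. Gaussian Process Model

The components of $F$ are independent centered GPs with kernel $\kappa(\|x-x'\|^2)$, where $\kappa(0)=1$. Constant means and output scales can be absorbed into $S$.

Given data $\mathcal D$ from at most $n$ adaptive evaluations, $F(x)\sim\mathcal N(\mu_{\mathcal D}(x),\sigma_{\mathcal D}^2(x)I_M)$. If $\sigma>0$, then

$$\sigma_{\mathcal D}^2(x)=1-\mathbf k^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k\ \ge\ \frac{\sigma^2}{n+\sigma^2}. \tag{2}$$

Here $\mathbf K$ is the Gram matrix of the queries and $\mathbf k$ is their covariance vector with $x$. The inequality holds because $\mathbf k\mathbf k^\top\preceq\mathbf K\preceq nI$.

### 3.2. Notation and Definitions

We write $\gamma_v=\mathcal N(0,vI_M)$ and $\gamma=\gamma_1$. The standard normal distribution function is $\Phi$, and $\mathbb B(r)$ is the closed ball of radius $r$ about $0$. We set $S^\epsilon=\{y:\operatorname{dist}(y,S)\le\epsilon\}$ and $\log_+=\max(\log,0)$. For a failure probability $\delta\in(0,1)$, we put $L=\log(e/\delta)$.

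**Definition 3.1 (Surprisal).** The surprisal of $S$ is $H(S)=-\log\gamma(S)$.

**Definition 3.2 (Target).** A target of level $H$ is a pair $(\nu,s)$, where $s\in[0,1/2]$ and $\nu$ is a probability measure with density $\varphi\le e^H$ with respect to $\gamma_{1-s}$. Its output law is $\nu*\gamma_s$.

The main example is $s=0$ and $\nu=\gamma(\cdot\mid S)$, which has level $H(S)$.

## 4. Proposed Algorithm

**The penalty.** For a target $(\nu,s)$, a time $t<1-s$ and $g\sim\gamma$, define

$$Q_t(y)=-\log\mathbb E\,\varphi\big(y+\sqrt{1-s-t}\,g\big).$$

Up to additive constants, this recovers two familiar penalties.

- For inequalities $y_j\le\tau_j$ and $s=0$, it is $-\sum_j\log\Phi\big((\tau_j-y_j)/\sqrt{1-t}\big)$, the negative log probability of feasibility.
- For equalities on the constraint part $y_c$, take $s>0$ and $\varphi\propto e^{-\|y_c\|^2/2s}$. Then $Q_t=\frac\rho2\|y_c\|^2$ with $\rho=1/(1-t)$, which is the quadratic penalty used by LCBO.

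Given a Brownian motion $W$ in $\mathbb R^M$, let

$$X_t=W_t+\int_0^tu_{t'}\,dt',\qquad u_t=-\nabla Q_t(X_t)\ \text{ for }t<1-s,\qquad u_t=0\ \text{ for }t\ge1-s. \tag{3}$$

Then $X_1$ has the output law, and the energy $\int\|u_t\|^2dt$ is at most about $2H$ (Lemma A.1). The algorithm builds $W$ from its observations and realizes the drift $u$ by gradient steps.

**The clock.** Fix a number of iterations $K$, step lengths $\eta_k$ and replication counts $R_k$. Put $\ell_k=\sum_{j=k}^K\eta_j^2$. Consider the reference path $x_k^\circ=\sum_{j<k}\eta_je_j$, and let $y_k^\circ$ be the mean of $R_k$ evaluations at $x^\circ_k$. Define the linear predictor

$$P_k(y^\circ_1,\dots,y^\circ_k)=\mathbb E[F(x_{K+1}^\circ)\mid y^\circ_1,\dots,y^\circ_k].$$

Let $t_k$ be the variance of each of its components, with $t_0=0$. Both $P_k$ and $t_k$ are computed from the prior alone.

**Local exploration.** A *probe* at $x_k$ along an unused coordinate $e_i$ is

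$$O_{k,i}=\big(\bar y(x_k+re_i)-\bar y(x_k-re_i)\big)/Z. \tag{4}$$

Here $\bar y$ averages $R_0=1+\lfloor\sigma^2\rfloor$ evaluations, and $Z^2=2-2\kappa(4r^2)+2\sigma^2/R_0$. For $\kappa(t)=e^{-t/2}$ and $\sigma=0$, we may instead use a probe costing one new evaluation:

$$O_{k,i}=\big(F(x_k+re_i)-e^{-r^2/2}F(x_k)\big)\big/\sqrt{1-e^{-r^2}}. \tag{5}$$

Both have unit prior variance in each component. Let $\beta_{k,i}(x)$ be the prior covariance of a component of $O_{k,i}$ with the same component of $F(x)$. With $\ell=\|x-x_k\|^2$ and $v=\langle x,e_i\rangle$, it equals

$$\frac{\kappa(\ell+r^2-2rv)-\kappa(\ell+r^2+2rv)}{Z}\quad\text{for (4)},\qquad e^{-\ell/2}\frac{e^{rv}-1}{\sqrt{e^{r^2}-1}}\quad\text{for (5)}. \tag{6}$$

Both expressions vanish at $v=0$. We write $\psi_k(v)$ for (6) at $\ell=\ell_k$.

**Local exploitation.** The algorithm takes a normalized gradient step on a weighted sum of the outputs, using only the probed coordinates. A step based on $b$ probes shifts the final output by about $a_k\sqrt b$ in a direction of our choice. The gains $a_k\approx\psi_k(\eta_k)$ and the other parameters are specified in Appendix A.4.

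> **Algorithm 1: Local penalty descent with a Föllmer drift**
>
> **Input:** a target, parameters $K,\eta_k,R_k,a_k,r$, and a coordinate budget $B\le d-K$.
>
> **Initialization:** $x_1=0$, $W_0=0$, $q_0=0$, $D_0\equiv0$. Coordinates $1,\dots,K$ are reserved. The next $B$ coordinates are available for probes.
>
> **For** $k=1,\dots,K$:
>
> *Local exploration*
>
> 1. Let $y_k$ be the mean of $R_k$ evaluations at $x_k$. Set $\tilde y_k=y_k-D_{k-1}(x_k)$.
> 2. Set $W_{t_k}=P_k(\tilde y_1,\dots,\tilde y_k)$. Fill in $W$ on $[t_{k-1},t_k]$ with an independent Brownian bridge, and solve (3) up to time $t_k$.
> 3. Set $w_k=q_{k-1}+\int_{t_{k-1}}^{t_k}u_t\,dt$. Write $w_k=a_k\omega_k\lambda_k$ with $\omega_k\ge0$ and $\|\lambda_k\|=1$.
> 4. Probe the set $I_k$ of the next $b_k=\lfloor\omega_k^2\rfloor+1$ unused coordinates. Set $\xi_{k,i}=\langle\lambda_k,O_{k,i}\rangle$.
>
> *Local exploitation*
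>
> 5. Set $v_k=\eta_k\xi_k/\|\xi_k\|$, a vector supported on $I_k$, and $x_{k+1}=x_k+v_k$.
> 6. Draw an independent standard normal vector $\xi'_k\in\mathbb R^{I_k}$ and set
> $$D_k=D_{k-1}+\lambda_k\sum_{i\in I_k}(\xi_{k,i}-\xi'_{k,i})\beta_{k,i},\qquad q_k=w_k-\lambda_k\sum_{i\in I_k}(\xi_{k,i}-\xi'_{k,i})\psi_k(v_{k,i}).$$
>
> If fewer than $b_k$ coordinates remain at step 4, the iteration *fails* and uses $I_k=\emptyset$ and $v_k=\eta_ke_k$.
>
> **Return** $\hat x=x_{K+1}$.

The function $D_k$ removes the bias caused by choosing good directions, so that $W$ is exactly a Brownian motion. The vector $q_k$ is drift that is still owed. Each piece of drift is realized after it has been computed, so (3) is never discretized and $S$ needs no smoothness.

**Remark 4.1.** We count evaluations and assume that (3) is solved exactly. For product targets it splits into $M$ scalar equations. For general targets, computing $\nabla Q_t$ may be expensive.

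## 5. Theoretical Analysis

### 5.1. Assumptions

**Assumption 5.1 (Prior).** The components of $F$ are independent, centered, sample-continuous GPs on $\mathbb R^d$ with the known kernel $\kappa(\|x-x'\|^2)$. Here $\kappa\in C^1[0,\infty)$, $\kappa(0)=1$ and $\kappa'(0)<0$.

This covers the RBF kernel, the rational quadratic kernel and Matérn kernels of smoothness greater than $1$.

**Assumption 5.2 (Domain).** $\mathcal X$ is compact and $\mathbb B(r_0)\subset\mathcal X\subset\mathbb B(R_{\mathcal X})$ for some $r_0>0$.

Both assumptions hold throughout. Probabilities are over the prior, the noise and the policy. Unless stated otherwise, $C$ denotes a constant depending only on $\kappa$ and $r_0$, whose value may change from line to line.

### 5.2. Main Results

All proofs are in Appendix A.

**Theorem 5.3 (Sample complexity).** Let $(\nu,s)$ be a target of level $H$, let $\epsilon>0$, and put $N=H+L+\log_+(1/\epsilon)$. Suppose $d\ge CN$. Then Algorithm 1 can be run inside $\mathbb B(r_0)$ with at most $C\log(2+(H+L)/\epsilon^2)$ iterations and at most

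$$C(1+\sigma^2)N+C\sigma^2\min\Big\{\frac{H+L}{\epsilon^2},\ \frac1s\Big\} \tag{7}$$

evaluations, so that $\mathbb P(\|F(\hat x)-Y\|\le\epsilon)\ge1-\delta$ for a random vector $Y\sim\nu*\gamma_s$.

In particular, for any Borel set $S$ with $\gamma(S)>0$, taking $H=H(S)$ and $s=0$ gives (1) with probability at least $1-\delta$.

For the noiseless RBF kernel we can identify the best constant.

**Theorem 5.4 (Sharp constant).** Let $\kappa(t)=e^{-t/2}$ and $\sigma=0$. For every $\zeta>0$ there is a constant $C_\zeta$ with the following property. If $r_0\ge C_\zeta$ and

$$n=(2+\zeta)H(S)+C_\zeta\big(L+\log_+(1/\epsilon)\big)\le d,$$

then Algorithm 1 achieves (1) with probability at least $1-\delta$ using at most $n$ evaluations.

Conversely, let $S$ be the requirement $f\le-h$ and fix $\epsilon$. Every policy that achieves (1) with probability at least $1/2$ needs $(2-o(1))H(S)$ evaluations as $h\to\infty$.

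So in this setting, no constrained problem is harder, to leading order, than the unconstrained problem with the same prior probability. The next result applies to each specification separately.

**Theorem 5.5 (Converse).** Let $\sigma\ge0$. If a policy with budget $n$ achieves (1) with probability at least $1/2$, then

$$H(S^{2\epsilon})\le C\min\Big\{n\log\Big(2+\frac n{\epsilon^2}\Big),\ d\log\Big(2+\frac{R_{\mathcal X}^2d}{\epsilon^2}\Big)\Big\}.$$

For the second bound it is enough that a point of $\mathcal X$ satisfying (1) exists with probability at least $1/2$.

With noisy evaluations, the comparison with other policies needs neither a set nor a tolerance.

**Theorem 5.6 (Universality).** Let $\sigma>0$, and allow $C$ to depend on $\sigma$ as well. Let any policy with budget $n$ return $\bar x$. Suppose

$$d\ge n':=C\big(n\log(2n)+L\big).$$

Then there is a target, depending only on the prior, the noise level, the policy and $\delta$, for which Algorithm 1 uses at most $n'$ evaluations and $C\log(2n/\delta)$ iterations, and

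$$\big\|\operatorname{Law}F(\hat x)-\operatorname{Law}F(\bar x)\big\|_{\rm TV}\le\delta.$$

Hence, for every $[0,1]$-valued loss of the final objective and constraint values, local search comes within $\delta$ of the expected loss of any policy with budget $n\lesssim d/\log d$.

We now specialize to the two standard kinds of constraints.

**Corollary 5.7 (Inequalities).** Let $S$ be the requirement $f\le\tau_0$ and $c_j\le\tau_j$ for $1\le j\le m$, with all thresholds at most $\bar\tau$. Let $H=-\sum_{j=0}^m\log\Phi(\tau_j)$, and allow $C$ to depend on $\bar\tau$.

If $d\ge C(H+L)$, Algorithm 1 satisfies all these inequalities exactly, with probability at least $1-\delta$, using at most $C(1+\sigma^2)(H+L)$ evaluations.

Every policy that does so with probability at least $1/2$ has $n\ge H/C$. It also requires $d\ge H/C'$, where $C'$ may depend on $R_{\mathcal X}$ as well.

**Corollary 5.8 (Equalities).** Let $m\ge1$, $h\ge0$, $s\in(0,1/2]$ and $N=h^2+m\log(1/s)+L$. If $d\ge CN$, then with at most $C(1+\sigma^2)N+C\sigma^2/s$ evaluations Algorithm 1 achieves

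$$f(\hat x)\le-h,\qquad\|c(\hat x)\|^2\le Cs(m+L)$$

with probability at least $1-\delta$. For $\sigma>0$ and every policy with budget $n$, the residual $\|c(\hat x)\|^2$ stochastically dominates $\sigma^2\chi^2_m/(n+\sigma^2)$.

**Remark 5.9.** Fix $\sigma>0$ and $\delta$, and take $s\asymp\sigma^2/n$. When $\min(n,d)\gtrsim h^2+m\log n$, Corollary 5.8 gives the optimal rate $\|c\|^2=O(\sigma^2m/n)$ together with $f\le-h$. The bound of Jing et al. (2026) on the same residual decays like $n^{-1/6}$, grows with $d$ and assumes a regularity condition. Their result also controls stationarity and needs no lower bound on $d$, so ours does not contain it.

## 6. Conclusion

Under a common isotropic prior in high dimension, the cost of a constrained problem is governed by the logarithm of its prior probability, and a local penalty method attains this cost up to logarithmic factors. We leave open the logarithmic gap for general specifications, and the window between $H\asymp d$ and $H\asymp d\log d$. Our results also do not cover unknown or output-dependent kernels.

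## Appendix A. Proofs

We use Gaussian concentration in the following form. A $1$-Lipschitz function of a standard normal vector has variance at most $1$, and it exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.

### A.1. The Energy of the Drift

**Lemma A.1.** Let $W$ be a standard Brownian motion, and let the target have level $H$. Then (3) almost surely has a unique solution. It is a nonanticipating function of $W$, and $X_1\sim\nu*\gamma_s$. For $\theta\in(0,1)$, the energy $\mathcal E=\int_0^1\|u_t\|^2dt$ satisfies

$$\mathbb P\Big(\mathcal E>\frac{2H}{1-\theta}+\frac{2L}{\theta(1-\theta)}\Big)\le\delta.$$

*Proof.* This is the Doob transform construction. For $t<1-s$, the function $e^{-Q_t}$ is smooth, positive and at most $e^H$, and $Q_0(0)=0$.

Let $X$ be the coordinate process, and reweight Wiener measure by $\varphi(X_{1-s})$. Then $X_1\sim\nu*\gamma_s$, and the density process for $t<1-s$ is $e^{-Q_t(X_t)}$. By Girsanov's theorem, $X$ solves (3) on $[0,1-s)$ for a Brownian motion $W$. After time $1-s$ its increments are those of an independent Brownian motion.

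The drift is locally Lipschitz on $[0,1-s)$. So $X-W$ is the unique solution of an ordinary differential equation driven by $W$. Hence $X$ is a nonanticipating function of $W$, and the conclusions transfer to any Brownian motion.

Let $\mathcal E(t)=\int_0^t\|u\|^2$. For $t<1-s$, Itô's formula gives

$$\int_0^t\langle u,dW\rangle+\tfrac12\mathcal E(t)=-Q_t(X_t)\le H.$$

Therefore

$$\exp\Big(\tfrac{\theta(1-\theta)}2\mathcal E(t)-\theta H\Big)\le\exp\Big(-\theta\int_0^t\langle u,dW\rangle-\tfrac{\theta^2}2\mathcal E(t)\Big).$$

The right side is a nonnegative local martingale starting at $1$, so its mean is at most $1$. Let $t\uparrow1-s$ and apply Markov's inequality. In particular $\mathcal E<\infty$ almost surely, so (3) holds on all of $[0,1]$. ∎

### A.2. The Corrected Observations Form a Brownian Motion

Let $\tilde F_k=F-D_k$. For the analysis, set $W_1=\tilde y_{K+1}=\tilde F_K(\hat x)$ and fill in $W$ on $[t_K,1]$ with one more independent bridge. If the integral in step 3 is undefined, set it to $0$. The next lemma shows that this has probability zero.

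**Lemma A.2.** The process $W$ is a standard Brownian motion on $[0,1]$. In each iteration that does not fail, $\xi_k$ and $\xi'_k$ are independent standard normal vectors, conditionally on the bridges and on $\mathcal H_k=\sigma(\tilde y_1,\dots,\tilde y_k,(\xi_j,\xi_j')_{j<k})$. Moreover, $Y=X_1$ satisfies

$$Y-F(\hat x)=q_K+\int_{t_K}^1u_t\,dt. \tag{8}$$

*Proof.* Draw the standardized bridges in advance and condition on them. Then $x_k$, $\lambda_k$ and $I_k$ are $\mathcal H_k$-measurable. Let $V_k$ be the span of $e_1,\dots,e_{k-1}$ and the coordinates probed before iteration $k$. It contains $x_k$ and all points evaluated in earlier iterations.

*Step 1: the conditional law of the corrected field.* Let $\Pi_k$ be the GP posterior obtained, with the design treated as fixed, from the following data:

- the averaged observation at $x_j$ equals $\tilde y_j$, for $j\le k$;
- the scalar probe $\langle\lambda_j,O_{j,i}\rangle$ equals $\xi'_{j,i}$, for $j<k$ and $i\in I_j$.

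We claim that $\tilde F_{k-1}$ has law $\Pi_k$ given $\mathcal H_k$. This holds for $k=1$. Assume it for $k$.

By (6), $\beta_{k,i}$ vanishes on $V_k$ for $i\in I_k$. This has two consequences.

First, $D_{k-1}$ is a linear combination of functions $\kappa(\|\cdot-z\|^2)$ with $z\in V_k$. The new probes annihilate these functions. So they take the same values on $F$ and on $\tilde F_{k-1}$.

Second, under the prior the new probes are uncorrelated with the data defining $\Pi_k$. They are also uncorrelated with each other, again by (6). Hence, given $\mathcal H_k$, the pair $(\tilde F_{k-1},\xi_k)$ is Gaussian, $\xi_k$ is standard normal, and

$$\operatorname{Cov}(\tilde F_{k-1}(x),\xi_{k,i})=\lambda_k\beta_{k,i}(x).$$

It follows that $F^\perp=\tilde F_{k-1}-\lambda_k\sum_i\xi_{k,i}\beta_{k,i}$ is conditionally independent of $\xi_k$. Since $\tilde F_k=F^\perp+\lambda_k\sum_i\xi'_{k,i}\beta_{k,i}$, we obtain:

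$$\text{given }\mathcal H_k,\ \ (\tilde F_k,\xi'_k)\text{ is independent of }\xi_k\text{ and has the law of }(\tilde F_{k-1},\xi_k). \tag{9}$$

This is trivially true in a failed iteration. Now $x_{k+1}$ is determined by $\mathcal H_k$ and $\xi_k$. For $k<K$, the vector $\tilde y_{k+1}$ is $\tilde F_k(x_{k+1})$ plus fresh noise. Conditioning successively on $\xi_k$, $\xi_k'$ and $\tilde y_{k+1}$ proves the claim for $k+1$.

*Step 2: comparison with the reference path.* Let $U^{(k)}$ consist of $\tilde y_1,\dots,\tilde y_k$ followed by hypothetical observations of $\tilde F_{k-1}$ at the points

$$x_k+\sum_{k\le l<j}\eta_le_l,\qquad j=k+1,\dots,K+1.$$

Their noise variance is $\sigma^2/R_j$ for $j\le K$ and zero for $j=K+1$. Thus $U^{(1)}$ has the law of $(y_1^\circ,\dots,y_K^\circ,F(x^\circ_{K+1}))$, and $U^{(K+1)}=(\tilde y_1,\dots,\tilde y_{K+1})$.

The vector $U^{(k+1)}$ is obtained from $U^{(k)}$ by replacing $\tilde F_{k-1}$ with $\tilde F_k$ and $\eta_ke_k$ with $v_k$. By (9), $\tilde F_k$ has law $\Pi_k$ given $(\mathcal H_k,\xi_k)$. The reflection exchanging $v_k$ and $\eta_ke_k$ (the identity in a failed iteration) fixes $V_k$ and $e_{k+1},\dots,e_K$ pointwise. By isotropy it preserves $\Pi_k$. So $U^{(k+1)}$ and $U^{(k)}$ have the same law.

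Therefore $(\tilde y_1,\dots,\tilde y_{K+1})$ has the reference law for every value of the bridges, and so is independent of them. Under the reference law, $P_1,\dots,P_K,F(x^\circ_{K+1})$ is a centered Gaussian martingale with covariances $t_1I,\dots,t_KI,I$. Interpolating it with independent bridges gives a standard Brownian motion.

*Step 3: the output.* The steps have disjoint supports. So $\|\hat x-x_k\|^2=\ell_k$, and $\langle\hat x,e_i\rangle=v_{k,i}$ for $i\in I_k$. Thus $\beta_{k,i}(\hat x)=\psi_k(v_{k,i})$, and

$$D_K(\hat x)=\sum_{k=1}^K(w_k-q_k)=\int_0^{t_K}u_t\,dt-q_K.$$

Since $F(\hat x)=W_1+D_K(\hat x)$, equation (8) follows. ∎

### A.3. The Number of Probes

Call the parameters $(\alpha,\Gamma)$-*admissible*, for $0<\alpha\le1/8$, if the following hold for all $k\le K$:

- **(S1)** $|\psi_k(\eta_kz)-a_kz|\le\alpha a_k|z|$ for $|z|\le1$;
- **(S2)** $a_{k-1}\le2a_k$ when $k\ge2$;
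- **(S3)** $t_k-t_{k-1}\le\Gamma^2a_k^2$ whenever $t_{k-1}<1-s$.

**Lemma A.3.** There is an absolute constant $C_0$ with the following property. Suppose the parameters are $(\alpha,\Gamma)$-admissible, $\mathbb P(\mathcal E>E)\le\delta$, and

$$B\ge K+(1-4\alpha)^{-2}\big(\Gamma\sqrt E+C_0\sqrt{K+L}\big)^2. \tag{10}$$

Then with probability at least $1-3\delta$, no iteration fails, $\mathcal E\le E$, and

$$\|q_K\|\le a_K\big(\Gamma\sqrt E+C_0\sqrt L\big).$$

*Proof.* Consider an iteration that does not fail, and let $\hat\xi=\xi_k/\|\xi_k\|$. By (S1), the vector $(\psi_k(v_{k,i})/a_k)_i$ equals $\hat\xi+\Delta$ with $\|\Delta\|\le\alpha$. Hence

$$\frac{\|q_k\|}{a_k}=\Big|\omega_k-\|\xi_k\|+\langle\xi_k',\hat\xi\rangle-\langle\xi_k-\xi'_k,\Delta\rangle\Big|.$$

Using $\omega_k\le\sqrt{b_k}\le\omega_k+1$, we get

$$\|q_k\|/a_k\le2\alpha\omega_k+\chi_k, \tag{11}$$

where

$$\chi_k=2+2\big|\|\xi_k\|-\sqrt{b_k}\big|+\big|\|\xi'_k\|-\sqrt{b_k}\big|+|\langle\xi'_k,\hat\xi\rangle|.$$

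Set $\chi_k=0$ in failed iterations and for $k\le0$, and set $\omega_0=0$. By Lemma A.2 and Gaussian concentration, there is an absolute constant $c_0$ such that $\exp(\chi_k^2/c_0)$ has mean at most $2$ given $\mathcal H_k$ and the bridges.

The tower property then gives $\mathbb E\exp(\sum_k\chi_k^2/c_0)\le2^K$. For $\bar\chi=\sum_{j\ge0}2^{-j-1}\chi_{K-j}$, convexity gives $\mathbb E\exp(\bar\chi^2/c_0)\le2$. So with probability at least $1-3\delta$,

$$\mathcal E\le E,\qquad\sum_k\chi_k^2\le c_0(K+L),\qquad\bar\chi^2\le c_0L.$$

Work on this event and take $C_0=2\sqrt{c_0}$. Let $\mathcal E_k=\int_{t_{k-1}}^{t_k}\|u_t\|^2dt$. By Cauchy–Schwarz and (S3), the integral in step 3 has norm at most $\Gamma a_k\sqrt{\mathcal E_k}$. Let $k^*$ be the first failed iteration, or $K$ if there is none. For $k\le k^*$, (11) and (S2) give

$$\omega_k\le\Gamma\sqrt{\mathcal E_k}+4\alpha\,\omega_{k-1}+2\chi_{k-1}. \tag{12}$$

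Taking Euclidean norms over $k\le k^*$ yields

$$(1-4\alpha)\Big(\sum_{k\le k^*}\omega_k^2\Big)^{1/2}\le\Gamma\sqrt E+C_0\sqrt{K+L}.$$

By (10), $\sum_{k\le k^*}b_k\le B$, so no iteration fails.

Finally, unroll (12) using $4\alpha\le1/2$ and substitute into (11). This gives $\|q_K\|/a_K\le\frac12\Gamma\sqrt E+2\bar\chi$. ∎

### A.4. Proofs of the Upper Bounds

**Proof of Theorem 5.3.** Choose $r\le r_0/2$ so that $|\kappa'(t)/\kappa'(0)-1|\le1/8$ on $[0,4r^2]$. Use the probe (4), for which $1/C\le Z\le C$. For a constant $C_1\ge1$ fixed below, set

$$K=\Big\lceil\log_2\Big(2+\frac{C_1(H+L)}{\epsilon^2}\Big)\Big\rceil,\qquad J=\min\Big\{K,\Big\lceil\log_2\frac{C_1}s\Big\rceil\Big\},$$

$$\eta_k^2=r^22^{-k},\qquad a_k=\frac{4r|\kappa'(0)|\,\eta_k}Z,\qquad R_k=\begin{cases}1+\lfloor\sigma^22^k\rfloor,&k\le J,\\1,&k>J.\end{cases}$$

Then $\ell_k\le r^22^{1-k}$, and all points used lie in $\mathbb B(2r)$.

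For $|v|\le\eta_k$, the arguments of $\kappa$ in $\psi_k(v)$ lie in $[0,4r^2]$. The mean value theorem gives (S1) with $\alpha=1/8$. Condition (S2) holds because $a_{k-1}/a_k=\sqrt2$.

Predicting $F(x^\circ_{K+1})$ by $y_k^\circ$ shows that, for $1\le k\le J$,

$$1-t_k\le2(1-\kappa(\ell_k))+\sigma^2/R_k\le C_22^{-k}.$$

Here $C_2\ge1$ does not depend on $C_1$, and the final bound also holds at $k=0$. Require $C_1\ge C_2$. If $J<K$, then $t_J\ge1-s$. So $t_{k-1}<1-s$ always implies $k\le J$. Hence (S3) holds with a constant $\Gamma$ independent of $C_1$.

By Lemmas A.1 and A.2, $Y\sim\nu*\gamma_s$. Apply Lemma A.1 with $\theta=1/2$, and Lemma A.3 with $E=4H+8L$ and the smallest integer $B$ satisfying (10). The integral in (8) vanishes if $J<K$. If $J=K$, its norm is at most $\sqrt{C_22^{-K}\mathcal E}$. Thus, for $C_1$ large enough, with probability at least $1-3\delta$,

$$\|Y-F(\hat x)\|\le\sqrt{C_1(H+L)2^{-K}}\le\epsilon.$$

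We have $B+K\le CN$. The number of evaluations is at most $2R_0B+K+\sigma^22^{J+1}$, which is bounded by (7). Replacing $\delta$ with $\delta/3$ completes the proof. ∎

For later use, note that $\epsilon^2\le s$ implies $2^J\ge C_1/s$, and hence $t_K\ge1-s$. So

$$Y-F(\hat x)=q_K\qquad\text{whenever }\epsilon^2\le s. \tag{13}$$

**Proof of the upper bound in Theorem 5.4.** Use the target $(\gamma(\cdot\mid S),0)$ and write $H=H(S)$. Fix $\alpha\le1/8$. Take $R_k=1$ and

$$\eta_1^2=1-\alpha,\qquad\eta_{k+1}^2=(1-\alpha)(1-e^{-\eta_k^2}),\qquad a_k=e^{-\ell_k/2}\eta_k.$$

Then $\eta_k^2\le(1-\alpha)^k$. Use the probe (5), with $r\le1$ so small that

$$\Big|\frac{e^{rv}-1}{\sqrt{e^{r^2}-1}}-v\Big|\le\alpha|v|\qquad\text{for }|v|\le1.$$

This gives (S1). All points used lie in $\mathbb B(\alpha^{-1/2})$.

Along the reference path the covariance is $e^{-|\ell_j-\ell_k|/2}$, with $\ell_{K+1}=0$. The values therefore form a Markov chain, and $t_k=e^{-\ell_k}$. The recursion for $\eta_k$ now gives

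$$t_k-t_{k-1}=\frac{a_k^2}{1-\alpha}\quad(k\ge1),\qquad\frac{a_{k-1}^2}{a_k^2}=\frac{\eta_{k-1}^2}{(1-\alpha)(e^{\eta_{k-1}^2}-1)}\le\frac87\quad(k\ge2).$$

So (S2) and (S3) hold, with $\Gamma^2=1/(1-\alpha)$.

Apply Lemma A.1 with $\theta=\alpha$, and then Lemma A.3. Both $1-t_K$ and $a_K^2$ are at most $(1-\alpha)^K$. By (8), the error is at most $\epsilon$ with probability at least $1-3\delta$ when

$$K=\big\lceil\alpha^{-1}\log\big(2+C_\alpha(H+L)/\epsilon^2\big)\big\rceil.$$

The numbers of evaluations and of coordinates are both at most $B+K$. For the smallest $B$ satisfying (10),

$$B+K\le\frac{2(1+\alpha)}{(1-\alpha)^2(1-4\alpha)^2}\,H+C'_\alpha(K+L).$$

Choose $\alpha$ so that the coefficient of $H$ is at most $2+\zeta/2$. Since $K$ is logarithmic in $H$, the last term is at most $\zeta H/2+C_\zeta(L+\log_+(1/\epsilon))$. Replace $\delta$ with $\delta/3$. ∎

### A.5. Proofs of the Lower Bounds

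**Lemma A.4.** Let a policy with budget $n$ return $\bar x$, and let $0\le v\le\sigma^2/(n+\sigma^2)$. Then $F(\bar x)$ has the law of $G\hat a+\sqrt v\,g$. Here $G$ is an $M\times(n+1)$ standard normal matrix, $\hat a$ is a random vector with $\|\hat a\|^2=1-v$, and $g\sim\gamma$ is independent of $(G,\hat a)$.

*Proof.* Pad the policy to exactly $n$ evaluations. Let $g_j$ be the $j$th observation minus its predictive mean, divided by its predictive standard deviation. If that deviation is zero, let $g_j$ be an independent standard normal vector. Each $g_j$ has law $\gamma$ given the past, so the $g_j$ are independent.

Since the kernel is common to all outputs, the sequential GP update gives scalars $\hat a_j$ with

$$\mu_{\mathcal D}(\bar x)=\sum_{j\le n}\hat a_jg_j,\qquad\sigma_{\mathcal D}^2(\bar x)=1-\sum_{j\le n}\hat a_j^2.$$

By (2), we may set $\hat a_{n+1}=(\sigma^2_{\mathcal D}(\bar x)-v)^{1/2}$. Take $g_{n+1}$ and $g$ to be fresh standard normal vectors, and let $G$ have columns $g_1,\dots,g_{n+1}$. Given the data, $G\hat a+\sqrt v\,g$ has the posterior law of $F(\bar x)$. ∎

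**Proof of the lower bound in Theorem 5.4.** Apply Lemma A.4 with $v=0$. The objective coordinate of $G\hat a$ is at least minus the norm of the corresponding row of $G$. That norm exceeds $\sqrt{n+1}+2$ with probability less than $1/2$. So success requires $\sqrt{n+1}\ge h-\epsilon-2$, while $H(S)=(1+o(1))h^2/2$. ∎

**Lemma A.5.** Let $\Theta$ be a compact subset of a ball of radius $\varrho$ in $\mathbb R^k$. Let $(Z_\theta)_{\theta\in\Theta}$ be a continuous centered Gaussian process in $\mathbb R^M$ with i.i.d. components. Suppose each component has constant variance $v$ and increments of variance at most $\|\theta-\theta'\|^2$. Then for every Borel set $A$, $\epsilon>0$ and $L\ge1$,

$$\mathbb P(\exists\theta:Z_\theta\in A)\le\Big(3+\frac{C\varrho^2(k+L)}{\epsilon^2}\Big)^k\gamma_v(A^\epsilon)+e^{-L},$$

where $C$ is an absolute constant.

*Proof.* Assume $A\neq\emptyset$ and let $\Psi=\operatorname{dist}(\cdot,A)$. Following Schechtman (2006), put $Z_\pm=(Z_\theta\pm Z_{\theta'})/2$. These two vectors are independent because the variance is constant. Given $Z_+$, the difference $\Psi(Z_++Z_-)-\Psi(Z_+-Z_-)$ is an odd, $2$-Lipschitz function of $Z_-$. Hence

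$$\mathbb P\big(|\Psi(Z_\theta)-\Psi(Z_{\theta'})|>y\|\theta-\theta'\|\big)\le2e^{-y^2/2}. \tag{14}$$

Fix $z\in(0,1]$ and let $r_j=\varrho z^22^{-j}$. Choose $r_j$-nets $\Theta_j\subset\Theta$ with $|\Theta_j|\le(3\cdot2^j/z^2)^k$. For $j\ge1$, link each point of $\Theta_j$ to a nearest point of $\Theta_{j-1}$. Apply (14) to these links with

$$y_j^2=2\big(k\log(3\cdot2^j/z^2)+L+j+1\big).$$

With probability at least $1-e^{-L}$, all links obey their bounds. Summing along chains and using continuity then gives

$$\min_{\Theta_0}\Psi(Z_\theta)\le\min_\Theta\Psi(Z_\theta)+\sum_{j\ge1}r_{j-1}y_j\le\min_\Theta\Psi(Z_\theta)+C_3\varrho z\sqrt{k+L}$$

for an absolute constant $C_3$. Take $z=\min\{1,\epsilon/(C_3\varrho\sqrt{k+L})\}$ and apply a union bound over $\Theta_0$. ∎

**Proof of Theorem 5.5.** Apply Lemma A.5 with $A=S^\epsilon$ and $L=2$ to two processes.

- For the first bound, use Lemma A.4 with $v=0$ and take $Z_\theta=G\theta$ on the unit sphere. Then $k=n+1$ and $\varrho=1$.
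- For the second, take $F$ itself. Since $2(1-\kappa(t))\le Ct$ for all $t\ge0$, rescaling $\mathcal X$ gives $k=d$ and $\varrho=CR_{\mathcal X}$.

In both cases $\frac12-e^{-2}\le(3+C\varrho^2k/\epsilon^2)^k\,\gamma(S^{2\epsilon})$. Take logarithms. ∎

### A.6. Proof of Theorem 5.6

Assume $\delta\le1/6$. Put $s=\sigma^2/(2(n+\sigma^2))$ and $N_0=n\log(2n)+L$. By Lemma A.4 with $v=2s$, the law of $F(\bar x)$ is $\bar\nu*\gamma_s$. Here $\bar\nu$ is the law of $G\hat a+\sqrt s\,g$, and $\|\hat a\|^2=1-2s$.

*Step 1: $\bar\nu$ is close to a target of level $CN_0$.* For a Borel set $A$, let $\pi(y)=\mathbb P(y+\sqrt s\,g\in A)$. This function is continuous, so $A_*=\{\pi\ge\delta\}$ is closed. Apply Lemma A.5 to $G\theta$ on the sphere of radius $\sqrt{1-2s}$. It gives

$$\bar\nu(A)\le\delta+\mathbb P(G\hat a\in A_*)\le2\delta+\Lambda\,\gamma_{1-2s}\big(A_*^{\sqrt s}\big),\qquad\Lambda=\Big(3+\frac{C(n+1+L)}s\Big)^{n+1}.$$

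If $\|y-y'\|\le\sqrt s$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives $\pi(y')^2\le e\,\pi(y)$. So $\pi\ge\delta^2/e$ on $A_*^{\sqrt s}$. Since $\int\pi\,d\gamma_{1-2s}=\gamma_{1-s}(A)$, Markov's inequality yields

$$\bar\nu(A)\le2\delta+e\Lambda\delta^{-2}\gamma_{1-s}(A).$$

Take $A=\{d\bar\nu/d\gamma_{1-s}>T\}$ with $T=e\Lambda\delta^{-3}$. Then $\gamma_{1-s}(A)\le1/T$, and so $\bar\nu(A)\le3\delta$. The measure $\nu=\bar\nu(\cdot\mid A^c)$ is within $3\delta$ of $\bar\nu$ in total variation, and its density is at most $2T$.

Thus $(\nu,s)$ is a target of level $H=\log(2T)$. Since $1/s\le Cn$ and $n\log(1+L/n)\le L$, we have $H\le CN_0$.

*Step 2: simulation.* Apply Theorem 5.3 to this target with $\epsilon=c\delta/N_0$. For a small constant $c$, we have $\epsilon^2\le s$. The number of evaluations is at most $n''=C(N_0+\log(1/c))$.

By (13), $Y=F(\hat x)+q_K$. The vector $q_K$ is determined by the observations and the algorithm's own randomness. Given these, $F(\hat x)$ is an isotropic Gaussian vector whose variance is at least $\sigma^2/(n''+\sigma^2)$, by (2). Shifting $\mathcal N(\mu,vI)$ by $q$ changes it by at most $\|q\|/\sqrt v$ in total variation. Therefore

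$$\|\operatorname{Law}F(\hat x)-\nu*\gamma_s\|_{\rm TV}\le\delta+\epsilon\sqrt{1+n''/\sigma^2}\le2\delta$$

once $c$ is small enough.

The total distance to $\operatorname{Law}F(\bar x)$ is at most $5\delta$. The number of iterations is at most $C\log(2n/\delta)$, and the required dimension is at most $CN_0$. Replacing $\delta$ with $\delta/6$ proves the theorem for every $\delta\in(0,1)$. ∎

### A.7. Proofs of the Corollaries

**Proof of Corollary 5.7.** Let $g_0$ be standard normal. For $\tau\le\bar\tau$, the quantities $-\log\Phi(\tau)$, $-\log\Phi(\tau-1)$ and $\mathbb E(g_0-\tau)_+^2$ are all comparable to $1+\min(\tau,0)^2$. The constants depend only on $\bar\tau$.

For the upper bound, lower every threshold by $1$. The resulting set has surprisal at most $CH$, and its $1$-neighborhood lies in $S$. Apply Theorem 5.3 with $\epsilon=1$.

For the lower bounds we may assume that $H$ is large, since $n,d\ge1$. For $g\sim\gamma$,

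$$\mathbb E\operatorname{dist}(g,S)^2=\sum_j\mathbb E(g_0-\tau_j)_+^2\ge H/C.$$

The variance of $\operatorname{dist}(g,S)$ is at most $1$. So $\epsilon=\frac14\mathbb E\operatorname{dist}(g,S)$ satisfies $\epsilon^2\ge H/C$. Gaussian concentration gives $H(S^{2\epsilon})\ge2\epsilon^2$.

Theorem 5.5 now yields $2\le C(n/\epsilon^2)\log(2+n/\epsilon^2)$, so $n\ge H/C$. Its second bound gives $d\ge H/C'$ in the same way. ∎

**Proof of Corollary 5.8.** Let $h'=h+1+\sqrt L$, and take

$$\varphi(y)\propto\mathbf 1\{y_0\le-h'\}\,e^{-\|y_c\|^2/2s}.$$

Its normalizing constant under $\gamma_{1-s}$ is $\Phi(-h'/\sqrt{1-s})\,s^{m/2}$. So the target has level at most $CN$.

Under the output law, $Y_c\sim\mathcal N(0,s(2-s)I_m)$ and $Y_0\le-h'+\sqrt s\,g_0$. Hence, with probability at least $1-2\delta$, both $\|Y_c\|^2\le Cs(m+L)$ and $Y_0\le-h-1$. Apply Theorem 5.3 with $\epsilon=\sqrt s$, and replace $\delta$ with $\delta/3$.

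For the lower bound, condition on the data. Then $\|c(\hat x)\|^2/\sigma^2_{\mathcal D}(\hat x)$ is a noncentral $\chi_m^2$ variable, which stochastically dominates a central one. Now use (2). ∎
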